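# FastMMD as a Metric: Exact Number of Random Frequencies for Two-Sample Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

FastMMD approximates the maximum mean discrepancy (MMD) by an ensemble of circular discrepancies at $L$ random frequencies. Unlike MMD with a characteristic kernel, it can vanish on two different samples. We determine exactly how many frequencies prevent this, assuming that the frequencies have a joint density, as i.i.d. Gaussian frequencies do. On samples of $n$ points in $\mathbb R^d$, the biased FastMMD statistic is almost surely a metric if $L\ge nd+1$, and almost surely not a metric if $L\le nd$. For probability measures with at most $n$ atoms the threshold is $n(d+1)$, and for complex weights it is $n(d+2)$. For samples, general dimension arguments had left a gap of about a factor of four. We also identify the obstruction. When $L=nd$, almost surely every undetected pair of samples is either exchanged or preserved by a point reflection. The proofs combine Ax's theorem on exponentials of analytic functions with a vertex count for Newton polytopes.

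## 1 Introduction

A two-sample test decides whether two sets of observations come from the same distribution. The maximum mean discrepancy (MMD) is a standard statistic for this task (Gretton et al., 2012). With a characteristic kernel it is a metric, so it is zero only when the two distributions agree. Its cost is quadratic in the sample size. FastMMD (Zhao & Meng, 2015) obtains linear cost from random Fourier features (Rahimi & Recht, 2007). It wraps the data on $L$ random circles, measures a sinusoidal discrepancy on each, and takes the root mean square.

The usual guarantees for FastMMD bound its additive error (Zhao & Meng, 2015; Sutherland & Schneider, 2015). They do not say whether the metric property survives. On all distributions it does not, for any finite $L$ (Chwialkowski et al., 2015; Choi & Kim, 2024). For one fixed pair of distinct finite samples, a single random frequency almost surely suffices. Between these cases lies the common situation in which the frequencies are drawn once and reused on whatever data arrive. *How many circles make FastMMD a metric on all samples of $n$ points?*

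Two kinds of earlier results bear on this question. The first kind counts dimensions. Sontag (2002) showed that $2p+1$ generic experiments identify an analytic model with $p$ parameters. The finite witness theorem of Amir et al. (2023) gives $2nd+1$ real features for samples and $2n(d+1)+1$ for measures with $n$ atoms. Wieck-Sosa and Shalizi (2026) apply it to random Fourier features. Each real feature in these results has its own frequency, so for FastMMD they show that $L=2nd+1$ suffices. In the other direction, a continuous injection needs $2L\ge nd$.

The second kind recovers sparse measures from Fourier data. Compressive learning gives stable recovery of separated atoms with a larger number of random frequencies (Gribonval et al., 2021). Methods of Prony type use structured frequencies on a bounded domain (see Diederichs et al., 2023). Neither determines the threshold for random frequencies.

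The difficulty is that the sine and the cosine on a circle share one frequency. We would like to count them as two independent equations, but on symmetric data they collapse into one. Equations on different circles may also depend on each other. We must control these coincidences for all data at once. The contributions are as follows.

1. We prove that $nd+1$ frequencies are necessary and sufficient for samples of size $n$ in $\mathbb R^d$, when the frequencies have a joint density. The probability that FastMMD is a metric jumps from zero to one at this value.

2. Under the same assumption, we find the exact thresholds $n(d+1)$ for unknown real weights and $n(d+2)$ for unknown complex weights.

3. We explain the thresholds geometrically. Mirror images give undetected pairs below each threshold. For samples with $L=nd$, point symmetry is almost surely the only source of such pairs.

## 2 Exact Separation for Shift-Invariant Kernels

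We first recall the statistic and state the thresholds. We then describe the two tools behind the upper bounds.

### 2.1 Overview of FastMMD

For a finitely supported measure $\mu=\sum_j a_j\delta_{x_j}$ on $\mathbb R^d$, write
$$\hat\mu(\omega)=\sum_j a_je^{\mathrm i\omega'x_j},$$
where the prime denotes transposition.

**Definition 1** *Given frequencies $\omega_1,\dots,\omega_L\in\mathbb R^d$, the FastMMD between finitely supported measures $P$ and $Q$ is*
$$\overline{\mathrm{MMD}}(P,Q)=\Big[\frac1L\sum_{k=1}^L|\hat P(\omega_k)-\hat Q(\omega_k)|^2\Big]^{1/2}.$$

Suppose that $P,Q$ are empirical measures and that the frequencies are drawn from the spectral measure of a kernel $K$ with $K(0)=1$. Then this is the biased statistic of Zhao and Meng, and $|\hat P(\omega_k)-\hat Q(\omega_k)|$ is their circular discrepancy on the $k$-th circle. The statistic is symmetric and satisfies the triangle inequality. It is therefore a metric on a class exactly when it is positive on all distinct pairs in that class.

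Throughout, $n,d\ge1$, and **the tuple $(\omega_1,\dots,\omega_L)$ has a density on $\mathbb R^{dL}$**. This covers i.i.d. sampling for the Gaussian and Laplacian kernels. We make no claim about the Fastfood variant.

**Definition 2** *Let $\mathcal S_n$ be the set of empirical measures of $n$ points in $\mathbb R^d$, with repetitions allowed. Let $\mathcal P_n$, $\mathcal R_n$ and $\mathcal C_n$ be the sets of probability, real and complex measures on $\mathbb R^d$ with at most $n$ atoms.*

### 2.2 Separation Guarantees

**Theorem 1 (Nonvanishing of FastMMD)** *Almost surely, every nonzero measure $\mu$ on $\mathbb R^d$ with at most $2n$ atoms has $\hat\mu(\omega_k)\ne0$ for some $k$, in each of the following cases:*

*(a) the weights of $\mu$ are rational and $L\ge nd+1$;*

*(b) the weights are real and $L\ge n(d+1)$;*

*(c) the weights are complex and $L\ge n(d+2)$.*

**Theorem 2 (Exact Thresholds)** *Put*
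$$L^*(\mathcal S_n)=nd+1,\qquad L^*(\mathcal P_n)=L^*(\mathcal R_n)=n(d+1),\qquad L^*(\mathcal C_n)=n(d+2).$$
*On each of these classes, FastMMD is a metric with probability one if $L\ge L^*$, and with probability zero if $L<L^*$.*

Theorem 1 is proved in Appendices A.1 and A.2. Applied to $P-Q$, it gives the first half of Theorem 2. The second half is Theorem 5 below.

In Theorem 1 the measure may be chosen after the frequencies are known. Part (a) also applies to large data sets. If $L\ge nd+1$, then almost surely every change to a sample of any size, made by replacing at most $n$ points, has positive FastMMD.

### 2.3 Counting Independent Equations

Two samples of size $n$ have $(2n-1)d$ parameters up to a common translation, and FastMMD imposes $2L$ real equations. This suggests that $L>(n-\frac12)d$ should suffice. Theorem 2 shows that this guess is wrong in every dimension. A correct count rests on the following classical result (Ax, 1971, Theorem 3).

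**Theorem 3 (Ax)** *Let $y_1,\dots,y_m$ be complex-valued real-analytic functions on a connected open subset of a Euclidean space. Suppose that no nontrivial rational linear combination of them is constant. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\operatorname{rank}(Dy),$$
*where $\operatorname{rank}(Dy)$ is the generic rank of the Jacobian matrix.*

Bays et al. (2010) use this theorem in a related way to study generic powers.

We also need to know when one complex equation amounts to two real ones. Let $\mathbb F$ be a field with an involutive automorphism $a\mapsto\bar a$. For a Laurent polynomial $p(z)=\sum_j a_jz^{m_j}$ in $r$ variables, put $p^*(z)=\sum_j\bar a_jz^{-m_j}$. In the complex case, $p^*$ is the conjugate of $p$ on the unit torus. The role of common factors of $p$ and $p^*$ is familiar from the theory of toral polynomials (Agler et al., 2006). Sparsity rules them out.

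**Claim 4** *Suppose that $p$ has $N$ nonzero terms and that its exponents affinely span $\mathbb R^r$. Let $g=\gcd(p,p^*)$, and let $s$ be the dimension of the Newton polytope of $g$. This polytope is centrally symmetric. If $s\ge1$, then*
$$N\ge 2s(r-s+1)\ge2r.$$
*In particular, $p$ and $p^*$ are coprime when $r>N/2$.*

**Proof:** The ring automorphism $*$ exchanges $p$ and $p^*$. Thus $g^*$ is a monomial multiple of $g$, and the Newton polytope $C$ of $g$ is centrally symmetric. If $s\geq1$, it has at least $2s$ vertices. Since $g$ divides $p$, the Newton polytope of $p$ is a Minkowski sum $\Pi=C+C'$.

Project $\Pi$ along the directions of $C$. The image has dimension $r-s$, and hence at least $r-s+1$ vertices. The faces of $\Pi$ above these vertices are disjoint. Each is the set of maximizers of a linear functional constant on $C$, so it has $C$ as a summand and has at least $2s$ vertices. This proves the first inequality. The second follows from $s(r-s+1)-r=(s-1)(r-s)$. ∎

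These tools give the outline of the proof for fixed weights. If the differences between the atoms span a rational space of dimension $r$, there are $rd$ parameters to spend. Each circle uses at least one, which suffices when $r\le n$. When $r>n$, Claim 4 makes a circle use at least two, unless its equation splits into shorter ones. Once $d$ circles split, they use up all the parameters in excess of $nd$.

## 3 Mirror Symmetry of Circular Discrepancy

This section gives the geometric reason for the thresholds.

### 3.1 Reflection on a Unit Circle

On one circle, $\hat P(\omega)$ is the center of mass of the wrapped sample. The circular discrepancy is the distance between two such centers in the plane, so making it zero normally takes two conditions.

For $P=\sum_l a_l\delta_{x_l}$, define its mirror image by $P^*=\sum_l\bar a_l\delta_{-x_l}$. On every circle the centers of $P$ and $P^*$ are reflections of each other in the horizontal diameter:
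$$\hat P(\omega)-\widehat{P^*}(\omega)=2\mathrm i\operatorname{Im}\hat P(\omega).\tag{1}$$
Only one condition remains. Each parameter of $P$ can therefore be used to defeat one circle.

### 3.2 Undetected Pairs

**Theorem 5 (Failure below the Threshold)** *Consider one of the classes $\mathcal S_n$, $\mathcal P_n$, $\mathcal C_n$, and let $L<L^*$. Almost surely the class contains a measure $P$ with $n$ atoms such that $P$ and $P^*$ have disjoint supports and $\overline{\mathrm{MMD}}(P,P^*)=0$.*

The proof combines Kronecker's theorem with a local perturbation. This is a standard way to solve exponential equations; compare Zilber (2002).

**Proof:** By adding frequencies we may assume $L=L^*-1$. Almost surely the following hold:

- the $\omega_k$ are linearly independent over $\mathbb Q$;
- any $d$ of them are linearly independent over $\mathbb R$;
- any $d+1$ of the vectors $(\omega_k,1)$ are linearly independent.

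Form $n$ disjoint groups $G_1,\dots,G_n$ of indices. Each group has size $d$ for $\mathcal S_n$ and $\mathcal P_n$, and size $d+1$ for $\mathcal C_n$. In the two weighted cases, $n-1$ indices $k_1,\dots,k_{n-1}$ remain.

We choose target angles $\theta^0_{kl}$ for $1\le l\le n$. For $k\in G_s$, let $\theta^0_{kl}=\pi$ if $s\le l$, and $\theta^0_{kl}=0$ otherwise. For $k=k_s$, let the angle be $\pi/2$ at $l=s$, $-\pi/2$ at $l=s+1$, and zero elsewhere. Consider the system
$$\sum_{l=1}^n\rho_l\sin(\theta_{kl}+\omega_k'h_l+\varphi_l)=0,\qquad k=1,\dots,L.\tag{2}$$
The vectors $h_l\in\mathbb R^d$ are always unknowns. In the weighted cases the $\rho_l$ are also unknowns, subject to $\sum_l\rho_l=1$. For $\mathcal C_n$, so are the $\varphi_l$. Otherwise we fix $\rho_l=1/n$ and $\varphi_l=0$. In each case there are exactly $L$ free unknowns.

At $\theta=\theta^0$, a solution is $h=0$, $\varphi=0$, $\rho_l=1/n$. We check that the Jacobian there is invertible. For $k\in G_s$, the linearized equation is
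$$\sum_l\epsilon_{sl}(\omega_k'\dot h_l+\dot\varphi_l)=0,$$
where $\epsilon_{sl}=-1$ if $s\le l$ and $\epsilon_{sl}=1$ otherwise. Independence within $G_s$ gives $\sum_l\epsilon_{sl}(\dot h_l,\dot\varphi_l)=0$. Subtracting consecutive columns shows that the matrix $\epsilon$ is invertible, so $\dot h=0$ and $\dot\varphi=0$. The remaining equations say $\dot\rho_s=\dot\rho_{s+1}$, which gives $\dot\rho=0$.

By the implicit function theorem, (2) has a nearby solution whenever $\theta$ is close to $\theta^0$. By Kronecker's theorem, the map $y\mapsto(\omega_k'y)_k$ has dense image in $(\mathbb R/2\pi\mathbb Z)^L$. Choose $y_1,\dots,y_n$ whose angles $\theta_{kl}\equiv\omega_k'y_l$ are close to the targets, and solve (2). Put
$$x_l=y_l+h_l,\qquad P=\sum_l\rho_le^{\mathrm i\varphi_l}\delta_{x_l}.$$
Equations (1) and (2) give $\overline{\mathrm{MMD}}(P,P^*)=0$.

On the circles in $G_1,\dots,G_n$, the angles of both $x_l$ and $-x_l$ are close to column $l$ of $\theta^0$. These columns are distinct and nonzero modulo $2\pi$. Hence the $2n$ points $\pm x_l$ are distinct. ∎

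The missed samples need not be close in MMD. The admissible choices for each $y_l$ form an unbounded set, because finitely many translates of that set cover $\mathbb R^d$. We may thus place the points $\pm x_l$ arbitrarily far apart. For a kernel that vanishes at infinity, the exact squared MMD of the two samples then approaches $2/n$.

The probability-one failure uses unbounded data, but bounding the data does not restore almost sure separation for Gaussian frequencies. The solution above has an invertible Jacobian, so it persists under small changes of the frequencies. The rescaling $(\omega,x)\mapsto(\lambda\omega,x/\lambda)$ and a translation move it into any prescribed ball. On every ball, therefore, separation fails with positive probability when $L<L^*$.

### 3.3 The Critical Ensemble

One frequency below the threshold, every undetected pair of samples has a center of symmetry.

**Theorem 6 (Rigidity of Undetected Pairs)** *Let $L=nd$. Almost surely, for all distinct $P,Q\in\mathcal S_n$ with $\overline{\mathrm{MMD}}(P,Q)=0$, there is a point reflection $x\mapsto v-x$ that either exchanges $P$ and $Q$ or preserves each of them.*

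The proof is in Appendix A.3.

## 4 Examples

Take $d=1$, $n=2$ and $L=2$, and let $u_k=2\pi/\omega_k$. The samples $\{0,u_1+u_2\}$ and $\{u_1,u_2\}$ satisfy
$$\hat P(\omega)-\hat Q(\omega)=\tfrac12(1-e^{\mathrm i\omega u_1})(1-e^{\mathrm i\omega u_2}),$$
which vanishes at both frequencies. One reflection preserves both samples.

The samples $\{0,u_2/2\}$ and $\{u_1,u_1+u_2/2\}$ are also undetected, and a reflection exchanges them. Thus both alternatives in Theorem 6 occur. A third random frequency separates all two-point samples on the line.

For a larger example, take $L=1024$. In dimension $2$, FastMMD is almost surely a metric on samples of $511$ points, and almost surely not on samples of $512$ points. With unknown probability weights, the largest admissible number of atoms is $341$.

## 5 Conclusions

For frequencies with a joint density, FastMMD becomes a metric on samples of $n$ points in $\mathbb R^d$ at exactly $nd+1$ circles. Unknown real and complex weights raise this number to $n(d+1)$ and $n(d+2)$. Mirror images show that none of these values can be lowered.

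The results concern exact separation and give no numerical lower bound on the statistic. Such bounds near the threshold are a natural next question. Another is the threshold for a circular discrepancy that uses a fixed number of harmonics in place of one sinusoid.

## Appendix

### A.1 Preliminary for the Proof of Theorem 1 and Theorem 6

Fix one of the weight classes (a), (b), (c). A *family of size $N$* consists of an open ball $\Omega\subset\mathbb R^{dL}$ and real-analytic functions $x_j:\Omega\to\mathbb R^d$ and $a_j:\Omega\to\mathbb C$ of $\omega=(\omega_1,\dots,\omega_L)$ such that
$$\sum_{j=1}^Na_je^{\mathrm i\omega_k'x_j}=0\quad\text{on }\Omega,\qquad k=1,\dots,L.\tag{3}$$
We require the $x_j$ to be distinct and the $a_j$ to be nonzero at every point. In case (a) the $a_j$ are rational constants, and in case (b) they are real. Necessarily $N\ge2$.

**Claim 7** *Suppose that, with positive probability, some measure with exactly $N$ atoms and weights in the given class has $\hat\mu(\omega_k)=0$ for all $k$. Then a family of size $N$ exists. The same holds if the configurations are restricted to an open set.*

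**Proof:** In case (a), countability lets us fix the weights. The solutions $(\omega,x,a)$ form a real-analytic subset of an open set. Such a set is a countable union of analytic submanifolds (see Bierstone & Milman, 1988). One of them projects onto a set of positive measure in $\mathbb R^{dL}$. By Sard's theorem the projection is a submersion somewhere, and there it has a local analytic section. ∎

Fix a family. Let $\mathbb F$ be the field of fractions of the complex-valued real-analytic functions on $\Omega$, with its complex conjugation. All identities below are identities of functions on $\Omega$.

The *equations of index $k$* for a vector $\alpha\in\mathbb F^N$ are $\sum_j\alpha_je^{\mathrm i\omega_k'x_j}=0$ and, in case (b), also $\sum_j\alpha_je^{-\mathrm i\omega_k'x_j}=0$.

In cases (b) and (c) we choose a family of the smallest possible size. Then
$$\text{the common solutions of the equations of all indices are the multiples of }a.\tag{4}$$
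Otherwise some nonzero solution has a zero coordinate. In case (b), its real or imaginary part is another such solution. Clearing denominators, dropping zero coordinates and shrinking $\Omega$ would give a smaller family.

Subtract $x_1$ from all the points, so that $x_1=0$. Let $b_1,\dots,b_r$ be a basis of the abelian group generated by the functions $x_j$, and let $U$ be its rational span. Then $1\le r\le N-1$. Write $x_j=\sum_lm_{jl}b_l$. The vectors $m_j\in\mathbb Z^r$ are distinct and generate $\mathbb Z^r$, with $m_1=0$. Put
$$p_\alpha(z)=\sum_j\alpha_jz^{m_j},\qquad \zeta_k=(e^{\mathrm i\omega_k'b_1},\dots,e^{\mathrm i\omega_k'b_r}).$$
Equation (3) and its conjugate say that $p_a(\zeta_k)=p_a^*(\zeta_k)=0$.

**Definition 3** *For a set $J$ of indices, let $Y_J=\mathbb R+\sum_{k\in J}\omega_k'U$. Let $E_J\subset\mathbb F$ be generated over $\mathbb C(\omega)$ by the coordinates of the $b_l$ and all $e^{\mathrm iy}$ with $y\in Y_J$. For $k\notin J$, put*
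$$U(k|J)=\{u\in U:\omega_k'u\in Y_J\},$$
$$c(k|J)=r-\dim U(k|J)-\operatorname{trdeg}(E_{J\cup\{k\}}/E_J).$$
*The cost of $k$ over $J$ is $c(k|J)$ if $U(k|J)=0$, and $c(k|J)+1$ otherwise.*

Each $E_J$ is closed under conjugation. The quotient $Y_{J\cup\{k\}}/Y_J$ has rational dimension $r-\dim U(k|J)$, so $c(k|J)\ge0$.

The field $E_{J\cup\{k\}}$ is algebraic over $E_J(\zeta_k)$. The cost is therefore zero exactly when the coordinates of $\zeta_k$ are algebraically independent over $E_J$. We then call $k$ *free over $J$*. An index that is not free over $J$ is not free over any larger set.

A *relation on $J$* is an identity $\sum_{k\in J}\omega_k'u_k=\text{constant}$, with $u_k\in U$. If $u_k=\sum_l\lambda_{kl}b_l$, we attach to it the linear form
$$\Lambda(\xi_1,\dots,\xi_r)=\sum_{k\in J}\sum_l\lambda_{kl}\,\omega_k'\xi_l$$
in $rd$ variables, with coefficients in $\mathbb C(\omega)$. Let $R(J)$ be the rank over $\mathbb C(\omega)$ of all these forms.

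Given an ordering of the indices, write $c_k$ and $U_k$ for $c(k|J)$ and $U(k|J)$, where $J$ is the set of predecessors of $k$. The cost of $k$ in the ordering is defined in the same way.

**Claim 8 (Parameter Budget)**

*(i) The sum $\sum_kc_k$ does not depend on the ordering. For every initial segment $J$,*
$$\sum_{k=1}^Lc_k+R(J)+\#\{k\notin J:U_k\ne0\}\le rd.\tag{5}$$
*In particular, the total cost in any ordering is at most $rd$.*

*(ii) If $G$ and $J$ are disjoint and $|G|\le d$, then $R(J\cup G)\ge\sum_{k\in G}\dim U(k|J)$.*

**Proof:** (i) Write $Y,E,R$ for the objects attached to the full index set, and let $m=\dim_{\mathbb Q}(Y/\mathbb R)$. Telescoping gives
$$\sum_kc_k=m-\operatorname{trdeg}(E/E_\varnothing),$$
which does not depend on the ordering.

Take $y_1,\dots,y_m$ representing a basis of $Y/\mathbb R$. Choose coordinate functions $v_1,\dots,v_e$ of $\omega$, as few as possible, so that $(y,v)$ has Jacobian rank $dL$. The differentials of the $v_l$ are independent modulo those of the $y_l$. Hence no nontrivial rational combination of the functions $\mathrm iy_l,v_l$ is constant.

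Theorem 3 gives transcendence degree at least $m+e+dL$ for these functions and their exponentials. Dropping the $e$ exponentials of the $v_l$ leaves a subfield of $E$. Thus $\operatorname{trdeg}(E/\mathbb C(\omega))\ge m$, and
$$\sum_kc_k\le\operatorname{trdeg}(E_\varnothing/\mathbb C(\omega))\le rd-R.$$
The last inequality holds because the $rd$ coordinates of $b=(b_1,\dots,b_r)$ satisfy $R$ independent affine equations over $\mathbb C(\omega)$.

It remains to show that each index with $U_k\ne0$ raises the rank. Such an index gives a relation, on $k$ and its predecessors, with $u_k\ne0$. Choose a coordinate $(u_k)_s$ that is not identically zero, and let $\partial$ be differentiation in the $s$-th coordinate of $\omega_k$. Differentiating the relation gives
$$\Lambda(\partial b)=-(u_k)_s\ne0.$$
Differentiating a relation on the predecessors alone gives $\Lambda(\partial b)=0$. The new form is therefore outside the span of the earlier ones. This proves (5).

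(ii) For each $k\in G$ and each basis vector $u$ of $U(k|J)$, take a relation on $J\cup\{k\}$ with $u_k=u$. In their linear forms, substitute $\omega_l=0$ for $l\in J$, and substitute distinct standard basis vectors for the $\omega_k$ with $k\in G$. The resulting forms are independent. Hence so were the original forms. ∎

A *vanishing partition* for $k$ is a partition of $\{1,\dots,N\}$ such that the sum in (3) vanishes on each block. Let $t$ be the largest number of blocks in a vanishing partition for any index. Every block has at least two elements, so $1\le t\le N/2$.

**Claim 9** *Suppose that a nonzero multiple of $a$ lies in $E_J^N$, and let $k\notin J$.*

*(i) If $c(k|J)=0$, then the classes of the $x_j$ modulo $U(k|J)$ form a vanishing partition for $k$. In particular, $\dim U(k|J)\ge r-t+1$.*

*(ii) If $r>N/2$ and $c(k|J)\ge1$, then the cost of $k$ over $J$ is at least two.*

**Proof:** We may rescale $a$ to lie in $E_J^N$.

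(i) Choose a complement of $U(k|J)$ in $U$, with a basis $v_1,\dots,v_e$ in which the projections of the $x_j$ have integer coordinates. Since $c(k|J)=0$, the functions $e^{\mathrm i\omega_k'v_l}$ are algebraically independent over $E_J$. Equation (3) is a Laurent polynomial identity in these functions with coefficients in $E_J$. Every coefficient vanishes, which gives the partition.

The images of the $x_j$ span $U/U(k|J)$. They take at most $t$ values, one of which is zero. Hence the quotient has dimension at most $t-1$.

(ii) This is immediate if $U(k|J)\ne0$. Otherwise $c(k|J)$ is the height of the prime ideal of Laurent polynomials over $E_J$ that vanish at $\zeta_k$. This ideal contains $p_a$ and $p_a^*$. A prime ideal of height one in this ring is principal, and its generator would divide both. Claim 4 excludes this. ∎

Define
$$w=0\ \text{ in case (a)},\qquad w=\frac{N-1}2\ \text{ in case (b)},\qquad w=N-1\ \text{ in case (c)}.$$

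**Claim 10** *A sequence of indices, each free over its predecessors, has length at most $w$.*

**Proof:** All the coordinates of the corresponding $\zeta_k$ are algebraically independent over $\mathbb C$. In case (a), a single such index contradicts $p_a(\zeta_k)=0$.

In the other cases, a longer sequence supplies at least $N$ equations, all solved by $a$. The determinant of $N$ of them vanishes, so it is zero as a Laurent polynomial in the $\zeta_k$. Choose $\lambda\in\mathbb Z^r$ with the numbers $\lambda'm_j$ distinct. Substitute $\zeta_k=(s_k^{\lambda_1},\dots,s_k^{\lambda_r})$ with distinct real numbers $s_k>1$. The determinant becomes $\det[\sigma_l^{\lambda'm_j}]$ for distinct positive numbers $\sigma_l$. It is nonzero by Descartes' rule of signs, a contradiction. ∎

### A.2 Proof of Theorem 1

We prove that the family fixed in Appendix A.1 satisfies
$$L\le\frac{Nd}2+w.\tag{6}$$
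For $N\le2n$ this contradicts the hypothesis on $L$ in each case. Theorem 1 then follows from Claim 7.

**The case $r\le N/2$.** Begin the ordering with a maximal sequence of successively free indices. It has at most $w$ members by Claim 10, and every other index costs at least one. Claim 8 gives $L-w\le rd\le Nd/2$.

**The case $r>N/2$.** We first construct an initial segment $J_0$, of total cost $C_0$, such that a nonzero multiple of $a$ lies in $E_{J_0}^N$ and
$$|J_0|\le w+\frac N2-t,\qquad 2|J_0|-C_0\le2w.\tag{7}$$
In case (a), take $J_0=\varnothing$. In case (c), use (4) to choose $N-1$ indices whose equations determine $a$ up to a multiple.

In case (b), take an index $k_0$ with a vanishing partition into $t$ blocks. Let $V\subset\mathbb F^N$ be defined by the two equations of index $k_0$, imposed on each block separately. Then $a\in V$. On each block the two equations have rank one or two. Rank one means that $e^{\mathrm i\omega_{k_0}'(x_j-x_l)}=\pm1$ within the block, so the equations reduce to one with coefficients $\pm1$.

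If all blocks have rank one, then $V$ is defined over $\mathbb Q$ and has dimension $N-t$, and we start with $J=\varnothing$. Otherwise $\dim V\le N-t-1$, and we start with $J=\{k_0\}$. In both situations, writing $C(J)$ for the total cost of $J$,
$$|J|+\dim V\le N-t,\qquad 2|J|-C(J)+\dim V\le N.\tag{8}$$

While $\dim V\ge2$, property (4) provides an index $k\notin J$ whose equations do not hold on all of $V$. Append $k$ to $J$ and impose its equations on $V$. The dimension falls by at least one, and $V$ still contains $a$. To see that (8) is preserved, it suffices to show that the dimension falls by two when $k$ is free.

Before this step, $V$ is defined by equations over $E_J$ that are closed under conjugation. It is therefore spanned by real vectors in $E_J^N$. Since $a\in V$, some rational combination $\alpha$ of these vectors has no zero coordinate. Choose a real $\beta\in V\cap E_J^N$ that is not proportional to $\alpha$.

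Suppose that the two equations of a free index $k$ were dependent on $V$. Then $p_\alpha p_\beta^*-p_\beta p_\alpha^*$ would vanish at $\zeta_k$, and hence identically. By Claim 4, $p_\alpha$ would divide $p_\beta$. The Newton polytope of $p_\beta$ is contained in that of $p_\alpha$, so the quotient would be a scalar. This contradicts the choice of $\beta$.

The process ends with $V=\mathbb Fa$. Call the resulting segment $J_0$. Then (8) gives $|J_0|\le N-t-1$ and $2|J_0|-C_0\le N-1$, which imply (7).

We now treat the three cases together. Starting from $J_0$, keep appending an index $k$ with $c(k|J)\ge1$ over the current segment $J$, for as long as one exists. Let $J_1$ be the set of appended indices, let $J=J_0\cup J_1$, and let $I$ be the set of remaining indices. By Claim 9, every index in $J_1$ costs at least two, and
$$\dim U(k|J)\ge r-t+1\ge1\qquad\text{for all }k\in I.$$

Suppose that $|I|\ge d$. Choose any $G\subset I$ with $|G|=d$, and place it next in the ordering. The two parts of Claim 8 give
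$$|J_1|+\sum_{k\in G}\dim U(k|J)+|I|-d\le rd.\tag{9}$$
Hence $|J_1|+|I|\le dt$. By (7),
$$L\le w+\Big(\frac N2-t\Big)+dt\le w+\frac{Nd}2.$$

Suppose instead that $|I|<d$. The bound on the total cost gives $C_0+2|J_1|+|I|\le rd$. By (7),
$$2L\le2|J_0|-C_0+rd+|I|\le2w+(N-1)d+d-1<2w+Nd.\tag{10}$$
This proves (6). ∎

### A.3 Proof of Theorem 6

The assertion is trivial for $n=1$, so let $n\ge2$. In case (a), the proof of (6) did not use minimality of the family. By (6) and Claim 7, almost surely every undetected difference $P-Q$ has exactly $2n$ atoms. After scaling, its weights are $\pm1$.

The configurations without the asserted symmetry form an open set. If the theorem fails, Claim 7 gives a family of such configurations with $N=2n$ and $L=nd$. No index is free, so Claim 8 gives $r\ge n$.

Put $W_k=U(k|\varnothing)$, the space of $u\in U$ for which $\omega_k'u$ is constant. We will use the following fact:
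$$\text{any }d+1\text{ of the spaces }W_k\text{ intersect in zero.}\tag{11}$$
Indeed, if $\omega_k'u$ is constant for $d$ indices, then $u$ depends only on those $d$ frequencies. Differentiating a further such identity in its own frequency gives $u=0$.

**The case $r>n$ is impossible.** Put $h=r-n+1\ge2$, and use the sets $J=J_1$ and $I$ of Appendix A.2. The strict inequality (10) shows that $|I|\ge d$. Each $k\in I$ has $\dim U(k|J)\ge h$. Since $G$ is arbitrary, (9) forces equality for every $k\in I$.

Thus $U/U(k|J)$ has dimension $n-1$, and the vanishing partition of Claim 9 has at least $n$ blocks. All its blocks are therefore pairs. A vanishing pair $\{j,l\}$ has $x_j-x_l\in W_k$, because the weights are constant. The points take at most $n$ values modulo $W_k$, so $\dim W_k\ge h$ for $k\in I$.

Now take an ordering that starts with $d$ indices $G\subset I$. Claim 8(ii) gives $R(G)\ge dh$. By (5), the sum of the $c_k$ over $G$ and the costs outside $G$ is at most $rd-dh=L-d$. Every cost is positive. Hence $c_k=0$ on $G$, and every other index costs exactly one. By Claim 9(ii), all the $c_k$ vanish. Their sum does not depend on the ordering, so $J_1$ is empty and $\dim W_k\ge h$ for every $k$.

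Consider the relations $\omega_k'u=\text{constant}$, with $u\in W_k$ and $k\le d+1$. In their linear forms, substitute the standard basis vectors for $\omega_1,\dots,\omega_d$, and their sum for $\omega_{d+1}$. By (11), the resulting forms have rank $\sum_{k\le d+1}\dim W_k\ge(d+1)h$. Inequality (5) now gives
$$rd\ge(d+1)h+L-d-1=rd+h-1,$$
a contradiction.

**The case $r=n$.** Place any index $k$ first. The other $L-1=rd-1$ indices each cost at least one, so Claim 8 gives $c(k|\varnothing)+\dim W_k\le1$. Hence $\zeta_k$ has transcendence degree at least $r-1$ over $\mathbb C$. Its ideal of Laurent polynomials is principal and contains $p_a$ and $p_a^*$. Therefore $g(\zeta_k)=0$ for every $k$, where $g=\gcd(p_a,p_a^*)$ is taken over $\mathbb C$.

Let $C$ be the Newton polytope of $g$, and let $s\ge1$ be its dimension. Claim 4 gives $s(n-s+1)\le n$, so $s=1$ or $s=n$. If $s=1$, then up to a unit $g$ is a polynomial in a single monomial. The identities $g(\zeta_k)=0$ then put one nonzero vector in every $W_k$. This contradicts (11), since $L\ge d+1$.

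Thus $s=n$. The Newton polytope $\Pi$ of $p_a$ has at most $2n$ vertices, and its centrally symmetric summand $C$ has at least $2n$. Both therefore have exactly $2n$. It follows that $C$ is an affine cross-polytope and that $\Pi$ has the same normal fan.

For $n=2$, the polytope $\Pi$ is a parallelogram. For $n\ge3$, all two-dimensional faces of $C$ are triangles, so $\Pi$ is homothetic to $C$. In either case the exponents $m_j$ have the form $v_0\pm v_l$, for $1\le l\le n$, with independent $v_1,\dots,v_n$.

Their differences generate $\mathbb Z^n$, which is therefore contained in $\sum_l\mathbb Zv_l$. So the edge vectors $\pm v_l\pm v_{l'}$ of $\Pi$ are primitive. Each edge of the lattice polytope $C$ is parallel to the corresponding edge of $\Pi$ and no longer than it. The two edges are thus equal, and $C$ is a translate of $\Pi$.

Hence $p_a$ is a monomial multiple of $g$, and $p_a^*=\pm z^mp_a$ for some $m\in\mathbb Z^n$. This says that a point reflection maps $P-Q$ to $\pm(P-Q)$. Since $P$ and $Q$ have disjoint supports, the reflection preserves both or exchanges them. This contradicts the choice of the family. ∎
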